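# Sharp $(\ell_2,\ell_1)$-RIP Conditions for Signal Recovery with Impulsive Noise via $\ell_1-\alpha\ell_2$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the weakest restricted $(\ell_2,\ell_1)$-isometry condition under which $\ell_1-\alpha\ell_2$ minimization recovers all $s$-sparse signals. Li, Ge and Chen proved that $\delta^{ub}_{ks}+a\delta^{lb}_{(k+1)s}<a-1$ suffices with $a=(\sqrt{ks}-\alpha)/(\sqrt s+\alpha)$, and known results for $\ell_1$ minimization lead to $a=\sqrt k$. Let $s\ge2$ and $K=ks/(s-1+(1-\alpha)^2)$. First, we prove exact recovery with $a=\sqrt K$, and also with $a=(1-O(1/\ln ks))\sqrt{k+1}$. Second, we show that the same condition gives stable recovery under the $\ell_1$ constraint and the Dantzig selector constraint. Last, we construct counterexamples. The optimal constant always lies in $[\sqrt K,\sqrt{K+2})$. For every fixed $k\ge19$ it tends to exactly $\sqrt{k+1}$ as $s\to\infty$, and for fixed $s$ its square is $K+o(1)$ as $k\to\infty$.

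## I. Introduction

Compressed sensing seeks a sparse or nearly sparse signal $x\in\mathbb R^n$ from measurements $b=Ax+z$, where $A\in\mathbb R^{m\times n}$, $m<n$, and $z$ is noise. The standard convex method is $\ell_1$ minimization [2]. A widely used nonconvex alternative [3], [4] has the objective
$$F(x)=\|x\|_1-\alpha\|x\|_2,\qquad 0\le\alpha\le1 .$$
Without noise, one solves
$$\min_x F(x)\quad\text{subject to}\quad Ax=b. \tag{1}$$
For impulsive noise, Li, Ge and Chen [1] introduced the least absolute deviation model
$$\min_x F(x)\quad\text{subject to}\quad \|b-Ax\|_1\le\eta_1 \tag{2}$$
and the Dantzig selector model
$$\min_x F(x)\quad\text{subject to}\quad \|A^*(b-Ax)\|_\infty\le\eta_2. \tag{3}$$

Their analysis uses the restricted $(\ell_2,\ell_1)$-isometry property (RIP), which goes back to Chartrand and Staneva [5] and is recalled in Definition 1. Their main theorem states that (1) recovers all $s$-sparse signals if
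$$\delta^{ub}_{t}+a\,\delta^{lb}_{q}<a-1, \tag{4}$$
where $t=ks$, $q=t+s$ and
$$a=a_0:=\frac{\sqrt t-\alpha}{\sqrt s+\alpha}>1 .$$
They obtain stability of (2) under the same condition. For (3), both [1] and the later work of Ge and Li [6] assume a stronger $(\ell_2,\ell_1)$-RIP condition.

A better constant follows by combining two other results. Cai and Zhang [9, Theorem 2.1] proved recovery by nuclear norm minimization under the analogue of (4) with $a=\sqrt k$, $q=t$ and integer $k\ge2$. The vector version gives the null space property of $\ell_1$ minimization. Tran and Webster [10] showed that this property also suffices for a class of concave symmetric penalties that contains $\ell_1-\ell_2$. To our knowledge, $\sqrt k$ is the best constant available in (4).

For the classical RIP, sharp bounds are known for $\ell_1$ minimization [8], [13], and improved sufficient conditions for $\ell_1-\ell_2$ appear in [7]. Those arguments rest on Hilbert space identities, which $\|Ax\|_1$ does not satisfy.

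Put
$$k=\frac ts,\qquad s_\alpha=\max\{1,\ s-1+(1-\alpha)^2\},\qquad K=\frac t{s_\alpha}.$$
The contributions of this paper are the following.

1. Condition (4) guarantees exact recovery with $a=\sqrt K$. This exceeds $\sqrt k$ whenever $\alpha>0$ and $s\ge2$.
2. It also guarantees exact recovery with $a=(1-200/\ln t)\sqrt{k+1}$. For fixed $k$ and large $s$, this passes $\sqrt k$ even for $\ell_1$ minimization.
3. The same condition gives stable recovery via both (2) and (3).
4. For $s\ge2$, condition (4) is never sufficient with $a=\sqrt{K+2}$. Each of the two constants above is asymptotically optimal in its own range of parameters.

We use the following notation. The vector $x_{\max(s)}$ keeps the $s$ entries of $x$ of largest modulus and is zero elsewhere, and $x_{-\max(s)}=x-x_{\max(s)}$. The restriction of $x$ to an index set $S$ is $x_S$, and $|x|$ is the entrywise modulus. We write $r_+=\max\{r,0\}$. The letters $G,G_0,G_1,\dots$ denote independent standard normal variables.

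## II. Exact Recovery via $\ell_1-\alpha\ell_2$ Minimization

**Definition 1** ([1]). The restricted $(\ell_2,\ell_1)$-isometry constants of order $p$ are the smallest numbers $\delta_p^{lb},\delta_p^{ub}$ such that every $p$-sparse $v$ satisfies
$$(1-\delta_p^{lb})\|v\|_2\le\|Av\|_1\le(1+\delta_p^{ub})\|v\|_2 .$$

From now on, $s,t,q$ are integers with
$$s\ge1,\qquad t\ge2,\qquad q\ge\max\{2s,\ s+t/2\}. \tag{5}$$
This includes the orders $q=t+s$, $t>s$, of [1] and the orders $q=t\ge2s$ of [9]. We set
$$a_1=\sqrt K,\qquad a_2=\Big(1-\frac{200}{\ln t}\Big)\sqrt{k+1},\qquad a=\max\{a_1,a_2\}, \tag{6}$$
and
$$L=1-\delta_q^{lb},\qquad U=1+\delta_t^{ub},\qquad \rho=L-U/a .$$
Then $0\le L\le U$, and (4) says exactly that $\rho>0$.

### A. Auxiliary Lemmas

In the cone inequality of [1], the $\ell_2$ term of $F$ counts as a loss. The next lemma turns it into a gain. Related null space conditions for the noiseless case are in [10] and in Bi and Tang [11].

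**Lemma 1.** Suppose $F(\hat x)\le F(x)$. Let $h=\hat x-x$ and
$$X=\|h_{\max(s)}\|_2,\qquad T=\|h_{-\max(s)}\|_1,\qquad \sigma=2\|x_{-\max(s)}\|_1 .$$
Then at least one of the inequalities
$$T\le\sqrt{s_\alpha}\,X+\sigma, \tag{7}$$
$$F(h_{-\max(s)})\le(\sqrt s-\alpha)X+\sigma \tag{8}$$
holds. In either case,
$$T\le\sqrt s\,X+2\sigma. \tag{9}$$

*Proof.* The derivative of $F(v)$ with respect to $|v_i|$ lies in $[0,1]$. Hence $F$ is nondecreasing in each $|v_i|$ and is $1$-Lipschitz for the $\ell_1$ norm. Let $S$ index the $s$ largest entries of $|x|$. Then
$$F(x_S+h)\le F(x+h)+\sigma/2\le F(x)+\sigma/2\le F(x_S)+\sigma .$$

Put $y=|(x+h)_S|$, $Y=\|y\|_2$, $P=\|h_S\|_2$, $Q=\|h_{S^c}\|_2$ and $\mu=\min_{i\in S}|h_i|$. Since $|x_S|\le y+|h_S|$,
$$\sigma\ge F(y+|h_{S^c}|)-F(y+|h_S|)=\|h_{S^c}\|_1-\|h_S\|_1+\alpha D,$$
where $D=\|y+|h_S|\|_2-\sqrt{Y^2+Q^2}$.

Let $d=\min\{\mu,P-Q\}$, and write $\sqrt{Y^2+Q^2}=Q+Y'$ with $0\le Y'\le Y$. Because $0\le Q+d\le P$,
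$$\big(\sqrt{Y^2+Q^2}+d\big)^2=Y^2+(Q+d)^2+2dY'\le Y^2+P^2+2\mu Y\le\|y+|h_S|\|_2^2 .$$
Thus $D\ge d$.

If $d=\mu$, the Cauchy–Schwarz inequality with the weights $(1,\dots,1,1-\alpha)$ gives
$$\|h_{S^c}\|_1\le\|h_S\|_1-\alpha\mu+\sigma\le\sqrt{s_\alpha}\,P+\sigma .$$
If $d=P-Q$, then $F(h_{S^c})\le F(h_S)+\sigma\le(\sqrt s-\alpha)P+\sigma$. Now $P\le X$, and after sorting, $|h_{-\max(s)}|$ is entrywise at most $|h_{S^c}|$. This gives (7) or (8).

Clearly (7) implies (9). Also,
$$\|h_{-\max(s)}\|_2\le\sqrt{TX/\sqrt s}\le\tfrac12\big(X+T/\sqrt s\big). \tag{10}$$
So (8) yields $\big(1-\frac{\alpha}{2\sqrt s}\big)(T-\sqrt sX)\le\sigma$, which implies (9). ∎

**Lemma 2.** If $c=\max\{\|w\|_\infty,\|w\|_1/t\}$, then $\|Aw\|_1\le U\sqrt{c\|w\|_1}$.

*Proof.* By [8, Lemma 1.1], a vector with $\|w\|_\infty\le c$ and $\|w\|_1\le tc$ is a convex combination of $t$-sparse vectors $v$ with $\|v\|_\infty\le c$ and $\|v\|_1=\|w\|_1$. Each such $v$ has $\|v\|_2^2\le c\|w\|_1$. ∎

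The next lemma takes the place of the Hilbert space identities. It says that a random fluctuation can be exchanged for a much sparser one of the same variance, at small cost on most scales. We use Goldstein's mean central limit theorem [12, Theorem 1.1]. If $Y_i$ are independent and centered with total variance $v^2>0$, then every $1$-Lipschitz $f$ satisfies
$$\Big|\mathbb Ef\Big(\sum_iY_i\Big)-\mathbb Ef(vG)\Big|\le v^{-2}\sum_i\mathbb E|Y_i|^3. \tag{11}$$

**Lemma 3.** Let $\chi_i$ be finitely many independent Bernoulli variables with means $p_i$, and put $\nu_i=p_i(1-p_i)$. For $0<\theta\le1$, let $\zeta_i^\theta$ be independent variables that take each of the values $\pm1/\theta$ with probability $\theta^2\nu_i/2$ and are zero otherwise. For real $d_i$, set
$$Y=\sum_id_i(\chi_i-p_i),\qquad Y_\theta=\sum_id_i\zeta_i^\theta .$$
Then for every $r\in\mathbb R$,
$$\int_0^1\big(\mathbb E|r+Y_\theta|-\mathbb E|r+Y|\big)_+\,\frac{d\theta}\theta\le42\,\mathbb E|Y|. \tag{12}$$

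*Proof.* Discard the indices with $d_i\nu_i=0$. We may assume that some remain. Order them so that $|d_1|\le|d_2|\le\cdots$, and put $v_i^2=\sum_{j\le i}d_j^2\nu_j$.

Fix $\theta$, and let $l$ be the largest index with $|d_l|\le\theta v_l$. If there is none, take $l=0$ and omit the sums over $i\le l$. Let $Y'$ and $Y'_\theta$ be the partial sums over $i\le l$. Both have variance $v_l^2$. By Jensen's inequality and the triangle inequality,
$$\mathbb E|r+Y|\ge\mathbb E|r+Y'|,\qquad \mathbb E|r+Y_\theta|\le\mathbb E|r+Y'_\theta|+\theta\sum_{i>l}|d_i|\nu_i .$$
We have $\mathbb E|\chi_i-p_i|^3\le\nu_i$ and $\mathbb E|\zeta_i^\theta|^3=\nu_i/\theta$. Applying (11) to $Y'$ and $Y'_\theta$ gives
$$\begin{aligned}\mathbb E|r+Y_\theta|-\mathbb E|r+Y|&\le\frac2{\theta v_l^2}\sum_{i\le l}|d_i|^3\nu_i+\theta\sum_{i>l}|d_i|\nu_i\\&\le2\sum_i\nu_i\min\Big\{\theta|d_i|,\ \frac{|d_i|^3}{\theta v_i^2}\Big\}.\end{aligned}$$
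The last step uses $v_l\ge\max\{v_i,|d_i|/\theta\}$ for $i\le l$, and $|d_i|>\theta v_i$ for $i>l$.

Integrating, the left side of (12) is at most $2\sum_i\nu_i\min\{|d_i|,2d_i^2/v_i\}$. Since $\nu_id_i^2/v_i\le2(v_i-v_{i-1})$ with $v_0=0$, for every index $j\ge0$ this is at most
$$2\Big(4v_j+\sum_{i>j}\nu_i|d_i|\Big). \tag{13}$$

It remains to compare (13) with $\tau=\mathbb E|Y|>0$. Such comparisons are classical (see [14]), and we give a direct proof. The characteristic function $\varphi$ of $Y$ satisfies
$$|\varphi(\omega)|^2=\prod_i\big(1-2\nu_i(1-\cos\omega d_i)\big)\le e^{-\Psi(\omega)},\qquad \Psi(\omega)=2\sum_i\nu_i(1-\cos\omega d_i).$$
For $0\le\omega\le1/(2\tau)$ we have $|\varphi(\omega)|\ge1-\omega\tau\ge1/2$. On this interval, therefore, $\Psi\le\ln4$ and $1-|\varphi|^2\ge1-e^{-\Psi}\ge\Psi/2$.

Let $\tilde Y$ be an independent copy of $Y$. Using $1-\cos u\ge u^2/3$ for $|u|\le2$, we get
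$$2\tau\ge\mathbb E|Y-\tilde Y|=\frac2\pi\int_0^\infty\frac{1-|\varphi(\omega)|^2}{\omega^2}\,d\omega\ge\frac4{3\pi}\sum_i\nu_i\min\Big\{\frac{d_i^2}{4\tau},|d_i|\Big\}.$$
Let $j$ be the number of indices with $|d_i|\le4\tau$. Then $v_j^2/(4\tau)+\sum_{i>j}\nu_i|d_i|\le5\tau$. Since $4v_j\le v_j^2/(4\tau)+16\tau$, expression (13) is at most $42\tau$. ∎

**Lemma 4.** In the setting of Lemma 1, if $\rho>0$, then
$$\rho X\le2\|Ah\|_1+\frac{4U\sigma}{\sqrt t}. \tag{14}$$

*Proof.* Put $J=q-s\ge\max\{s,t/2\}$. For an integer $1\le j\le J$ chosen below, let $u=h_{\max(s+j)}$ and $w=h-u$. If $w=0$, then $\|Ah\|_1\ge LX$ and we are done. Otherwise set
$$c_0=\|w\|_\infty,\qquad W=\|w\|_1,\qquad c=\max\{c_0,W/t\},\qquad T_0=W+jc_0 .$$
Then
$$T_0\le T,\qquad T_0^2\ge4jc_0W,\qquad T_0^2\ge W^2+2jc_0W. \tag{15}$$

**Case 1: $a=a_1$.** Take $j=J$. We claim that
$$W\le\sqrt{s_\alpha}X+2\sigma. \tag{16}$$
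This is clear if (7) holds, and it follows from (9) if $s=1$. So assume $s\ge2$ and (8).

Lower the $j$ largest entries of $|h_{-\max(s)}|$ to $c_0$. This does not increase $F$, and the new vector has $\ell_1$ norm $T_0$ and maximum $c_0$. Hence
$$T_0-\alpha\sqrt{c_0T_0}\le(\sqrt s-\alpha)X+\sigma .$$
Moreover, $\alpha\sqrt{c_0T_0}\le jc_0+\alpha^2T_0/(4j)\le jc_0+\alpha T/(4s)$. By (9) and $\sqrt s\ge5/4$,
$$W\le\Big(\sqrt s-\alpha+\frac\alpha{4\sqrt s}\Big)X+2\sigma\le\frac{s-\alpha}{\sqrt s}X+2\sigma .$$
The Cauchy–Schwarz inequality gives $s-\alpha\le\sqrt{s\,s_\alpha}$, so (16) follows.

Next, (15), (9) and $s\le2s_\alpha$ give $c_0W\le T^2/(2t)\le(\sqrt{s_\alpha}X+2\sigma)^2/t$. Together with (16), this shows $\sqrt{cW}\le X/a_1+2\sigma/\sqrt t$. By Lemma 2,
$$\|Ah\|_1\ge\|Au\|_1-\|Aw\|_1\ge\rho X-2U\sigma/\sqrt t ,$$
which implies (14).

**Case 2: $a=a_2$.** Here $\varepsilon:=1/\ln t<1/200$. Take $j=\lceil3J/4\rceil$, so that $2j\ge s$ and $4j\ge t+s$.

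Use the variables of Lemma 3 with $p_i=|w_i|/c$, and define random vectors $V$ and $Z_\theta$ by
$$V_i=c\,\mathrm{sgn}(w_i)\chi_i,\qquad (Z_\theta)_i=c\,\mathrm{sgn}(w_i)\zeta_i^\theta .$$
Then $\mathbb EV=w$, as in Maurey's empirical method [15]. We will average the inequality
$$\|A(u-Z_\theta)\|_1\le\|Ah\|_1+\|A(w+Z_\theta)\|_1. \tag{17}$$
Write $\overline{\mathbb E}$ for expectation followed by integration against the probability measure $2\varepsilon\,d\theta/\theta$ on $[t^{-1/2},1]$.

*Deterministic estimates.* Put
$$\Pi=\sum_i\nu_i\le W/c\le t,\qquad R=\sqrt{\|u\|_2^2+c^2\Pi}\ge X,\qquad e=2\sigma/\sqrt t .$$
Note that $c^2\Pi=cW-\|w\|_2^2$.

We have $tcW+sc_0W\le T_0^2$. Indeed, use the second inequality of (15) if $c=c_0$, and the third if $c=W/t$. Since $\|w\|_2^2\le c_0W$, inequality (9) gives
$$(k+1)cW=kcW+\|w\|_2^2+c^2\Pi\le\frac{T^2}s+c^2\Pi\le\Big(R+\frac{2\sigma}{\sqrt s}\Big)^2 .$$
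Consequently,
$$\sqrt{cW}\le\frac R{\sqrt{k+1}}+e,\qquad c\sqrt t\le2R+e. \tag{18}$$
The second bound follows from the first if $c=W/t$, and from $tc_0^2\le4jc_0^2\le4\|u\|_2^2$ if $c=c_0$.

*The right side of (17).* Let $n_V$ be the number of nonzero entries of $V$. By the definition of $U$ when $n_V\le t$, and by Lemma 2 otherwise,
$$\|AV\|_1\le Uc\big(\sqrt{n_V}+(n_V-t)_+/\sqrt t\big).$$
Since $\operatorname{Var}n_V\le\mathbb En_V=W/c\le t$, we have $\mathbb E(n_V-t)_+\le\frac12\sqrt{W/c}$. Thus
$$\mathbb E\|AV\|_1\le\Big(1+\frac1{2\sqrt t}\Big)U\sqrt{cW}.$$

Apply Lemma 3 to each row of $A$, with $r$ the corresponding entry of $Aw$, and sum over the rows. Since $\mathbb E\|A(V-w)\|_1\le2\mathbb E\|AV\|_1$ and $t^{-1/2}\le\varepsilon$, we obtain
$$\begin{aligned}\overline{\mathbb E}\|A(w+Z_\theta)\|_1&\le\mathbb E\|AV\|_1+84\varepsilon\,\mathbb E\|A(V-w)\|_1\\&\le(1+169\varepsilon)\,U\Big(\frac R{\sqrt{k+1}}+e\Big).\end{aligned} \tag{19}$$

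*The left side of (17).* Let $n_Z$ be the number of nonzero entries of $Z_\theta$. Then $\operatorname{Var}n_Z\le\mathbb En_Z=\theta^2\Pi$. The vector $u-Z_\theta$ is $q$-sparse unless $n_Z>J/4$. By Markov's inequality, that event has probability at most $4\theta^2t/J\le8\theta^2$.

The vectors $u$ and $Z_\theta$ have disjoint supports, and $\|Z_\theta\|_2=c\sqrt{n_Z}/\theta$. Hence
$$\|u-Z_\theta\|_2\ge R-\frac c\theta\big|\sqrt{n_Z}-\sqrt{\mathbb En_Z}\big| .$$
The variance bound gives $\mathbb E|\sqrt{n_Z}-\sqrt{\mathbb En_Z}|\le1$. Therefore
$$\mathbb E\|A(u-Z_\theta)\|_1\ge L\big((1-8\theta^2)R-c/\theta\big).$$
Averaging over $\theta$ and using (18),
$$\overline{\mathbb E}\|A(u-Z_\theta)\|_1\ge L\big((1-8\varepsilon)R-2\varepsilon c\sqrt t\big)\ge(1-12\varepsilon)LR-2\varepsilon Ue. \tag{20}$$

Combine (17), (19) and (20), and use $(1+169\varepsilon)(1-200\varepsilon)\le1-12\varepsilon$. The result is
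$$(1-12\varepsilon)\rho R\le\|Ah\|_1+(1+171\varepsilon)Ue .$$
Since $1+171\varepsilon\le2(1-12\varepsilon)$ and $R\ge X$, this proves (14). ∎

### B. Exact Recovery under $(\ell_2,\ell_1)$-RIP

**Theorem 1.** Let $0\le\alpha\le1$, and let $s,t,q$ satisfy (5). Suppose that
$$\delta^{ub}_{t}+a\,\delta^{lb}_{q}<a-1,\qquad a=\max\Big\{\sqrt{\frac t{s_\alpha}},\ \Big(1-\frac{200}{\ln t}\Big)\sqrt{\frac ts+1}\Big\}. \tag{21}$$
Then every $s$-sparse $x$ is the unique solution of (1) with $b=Ax$.

**Remark 1.** For $\alpha>0$ we have $a\ge\sqrt k>a_0$. So (21) is weaker than the condition of [1, Theorem 1] for all parameters allowed there. The order of the lower constant may also be reduced from $t+s$ to $\max\{2s,s+\lceil t/2\rceil\}$.

**Remark 2.** The number $200$ is not optimized, and $a_2$ exceeds $a_1$ only for extremely large $t$. At practical sizes, the improvement comes from $a_1$. The role of $a_2$ is to identify the limiting threshold in Corollary 1.

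## III. Stable Recovery via $\ell_1-\alpha\ell_2$ Minimization

In this section $x\in\mathbb R^n$ is arbitrary. Under (21) we have $\rho>0$, and we put
$$C=1+\frac{4U}{\rho\sqrt k}.$$

**Theorem 2.** Let $b=Ax+z$ with $\|z\|_1\le\eta_1$. If (5) and (21) hold, then every minimizer $\hat x$ of (2) satisfies
$$\|\hat x-x\|_2\le\frac{4\sqrt2}\rho\,\eta_1+2\sqrt2\,C\,\frac{\|x_{-\max(s)}\|_1}{\sqrt s}.$$

**Theorem 3.** Let $b=Ax+z$ with $\|A^*z\|_\infty\le\eta_2$. If (5) and (21) hold, then every minimizer $\hat x$ of (3) satisfies
$$\|\hat x-x\|_2\le\frac{16\sqrt2\,m\sqrt s}{\rho^2}\,\eta_2+4\sqrt2\,C\,\frac{\|x_{-\max(s)}\|_1}{\sqrt s}.$$

**Remark 3.** Both bounds hold for every feasible $\hat x$ with $F(\hat x)\le F(x)$. Theorem 3 needs neither the stronger RIP condition nor the extra restrictions on $s,k,\alpha$ of [1, Theorem 3] and [6, Theorem 1].

## IV. Sharpness of the $(\ell_2,\ell_1)$-RIP Condition

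Let $a^*=a^*(s,t,q;\alpha)$ be the infimum of $U/L$ over all matrices with $m<n$ and $L>0$ for which some $s$-sparse $x$ is not the unique solution of (1) with $b=Ax$. Thus $a^*$ is the largest constant for which (4) guarantees exact recovery. Theorem 1 says that $a^*\ge\max\{a_1,a_2\}$.

**Theorem 4.** Let $0\le\alpha\le1$ and $s\ge2$, and assume (5).

(i) We always have
$$\sqrt K\le a^*\le\frac{\sqrt K+\sqrt{K+4}}2<\sqrt{K+2}.$$

(ii) If $K\ge19$, then $a^*\le\sqrt{K+1}$.

(iii) If $t$ exceeds an absolute constant and $K\ge1100\ln t\,\ln\ln t$, then $(a^*)^2\le K+150/\ln t$.

**Corollary 1.** Let $s\ge2$ and $t\to\infty$, with $q$ as in (5). Then
$$(a^*)^2=\begin{cases}K+1-o(1)&\text{if }19\le K=o(\ln t),\\ K+o(1)&\text{if }K\ge1100\ln t\,\ln\ln t.\end{cases}$$
In particular, for fixed $k\ge19$ and every $\alpha\in[0,1]$,
$$\lim_{s\to\infty}a^*\big(s,ks,(k+1)s;\alpha\big)=\sqrt{k+1},$$
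where the limit is taken over $s$ with $ks$ an integer.

*Proof.* In the first case, $0\le K-k\le K^2/t\to0$ and $a_2^2\ge k+1-400(k+1)/\ln t$. Apply Theorem 1 and Theorem 4(ii). The second case follows from Theorem 4(i) and (iii). ∎

**Remark 4.** The table compares the constants for $\alpha=1$.

| $(s,t)$ | $a_0$ of [1] | $\sqrt k$ of [9], [10] | Theorem 1 | Upper bound on $a^*$ |
|---|---|---|---|---|
| $(4,16)$ | 1 (no guarantee) | 2 | 2.30 | 2.69 |
| $(9,144)$ | 2.75 | 4 | 4.24 | 4.47 |
| $(4,100)$ | 3 | 5 | 5.77 | 5.86 |

**Remark 5.** Theorem 4(i) gives $(a^*)^2<k+2$ for $\alpha=0$, and $(a^*)^2\ge k+k/(s-1)$ for $\alpha=1$. Hence, whenever $k\ge2(s-1)$, the optimal threshold of $\ell_1-\ell_2$ minimization is strictly larger than that of $\ell_1$ minimization.

## V. Conclusions

We have shown that the single condition (21) gives exact recovery via (1) and stable recovery via (2) and (3). For $s\ge2$, the square of its constant is always within $2$ of the optimum, and within $1$ when $K\ge19$. It is within $o(1)$ in the two regimes of Corollary 1.

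We have not determined the exact limit for fixed $k<19$, nor the behavior in the window between these regimes, where $K$ has order between $\ln t$ and $\ln t\ln\ln t$. As in [1], the guarantees concern global minimizers and do not address the convergence of algorithms.

## Appendix A. Proof of Theorem 1

Suppose $A\hat x=Ax$ and $F(\hat x)\le F(x)$. In Lemma 4 we have $Ah=0$ and $\sigma=0$, so $X=0$. The largest entry of $|h|$ therefore vanishes, and $\hat x=x$. ∎

## Appendix B. Proof of Theorem 2

Since $x$ is feasible, $F(\hat x)\le F(x)$. Put $X'=X+\sigma/\sqrt s$. By (9), (10) and (14),
$$\|h\|_2\le\sqrt2X',\qquad\|h\|_1\le2\sqrt sX',\qquad X'\le\frac2\rho\|Ah\|_1+\frac{C\sigma}{\sqrt s}. \tag{22}$$
The theorem follows from $\|Ah\|_1\le2\eta_1$. ∎

## Appendix C. Proof of Theorem 3

Again $x$ is feasible, so (22) holds. We bound $\|Ah\|_1$ by the argument used in [1]:
$$\|Ah\|_1^2\le m\langle A^*Ah,h\rangle\le2m\eta_2\|h\|_1\le4m\sqrt s\,\eta_2X' .$$
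Hence $\frac2\rho\|Ah\|_1\le X'/2+8m\sqrt s\,\eta_2/\rho^2$. Inserting this in (22) gives
$$X'\le\frac{16m\sqrt s\,\eta_2}{\rho^2}+\frac{2C\sigma}{\sqrt s},$$
and the theorem follows. ∎

## Appendix D. Proof of Theorem 4

The lower bound in (i) is Theorem 1. For the upper bounds we use a null vector with a short head and a long flat tail, as in the classical examples of [8], [13]. The rows of our matrices are of a different kind.

Let $g=(1,\dots,1,1-\alpha)\in\mathbb R^s$, so that $\|g\|_2^2=s_\alpha$. Split $v\in\mathbb R^{s+N}$ as $(v_H,v_I)$, where $H$ consists of the first $s$ indices. Define
$$\phi=\langle g,v_H\rangle,\quad \psi=\phi-\sum_{i\in I}v_i,\quad Pv=\Big(v_H-\frac{\phi}{s_\alpha}g,\ v_I\Big),\quad y=\sqrt{s_\alpha}\,\|Pv\|_2 .$$
The map $P$ is an orthogonal projection, and
$$s_\alpha\|v\|_2^2=\phi^2+y^2,\qquad|\phi-\psi|\le\|v_I\|_1,\qquad|\psi|\le|\phi|+\|v_I\|_1\le\|v\|_1. \tag{23}$$

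**Lemma 5.** Let $\lambda,\gamma\ge0$. Let $\xi,\zeta_1,\zeta_2,\dots$ be independent sub-Gaussian variables, with the $\zeta_i$ centered and identically distributed. Define the seminorm
$$\mathcal N(v)=\lambda\big(|\phi|+\|v_I\|_1\big)+\mathbb E\big|\xi\psi+\langle\zeta,Pv\rangle\big|+\gamma\|(Pv)_H\|_1 .$$
Suppose that, for every $N$,

- $\mathcal N(v)\ge\sqrt{\phi^2+y^2}$ for all $v$, and
- $\mathcal N(v)\le\kappa\sqrt{s_\alpha}$ for all $t$-sparse unit vectors $v$.

Then $a^*\le\kappa$.

*Proof.* Let $p=\max\{q,t\}$ and $0<\eta<1/2$. Take an integer $\ell>2p$ and a multiple $N$ of $\ell$. Let $\Omega$ be a uniformly random subset of $I$ of size $N/\ell$, and put $\bar\zeta=N^{-1}\sum_{i\in I}\zeta_i$. The random linear forms
$$f_1(v)=\phi-\ell\sum_{i\in\Omega}v_i,\qquad f_2(v)=\xi\psi+\langle\zeta,Pv\rangle-\bar\zeta\sum_{i\in I}v_i$$
vanish at $h=(g,\frac{s_\alpha}N\mathbf 1)$. So does $(Pv)_H$.

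Let $v$ be a $p$-sparse unit vector, and let $D$ be the support of $v_I$. The event $\Omega\cap D=\emptyset$ has probability at least $1-p/\ell$. For $i\in D$, the event $\Omega\cap D=\{i\}$ has probability between $(1-p/\ell)/\ell$ and $1/\ell$, and on it $|f_1(v)|\ge\ell|v_i|-|\phi|$. It follows that
$$(1-2p/\ell)\big(|\phi|+\|v_I\|_1\big)\le\mathbb E|f_1(v)|\le|\phi|+\|v_I\|_1 .$$
The last term of $f_2(v)$ has expected modulus at most $(p\,\mathbb E\zeta_1^2/N)^{1/2}$. We can therefore fix $\ell$ so that, for all large $N$ and all such $v$,
$$\big|\lambda\mathbb E|f_1(v)|+\mathbb E|f_2(v)|+\gamma\|(Pv)_H\|_1-\mathcal N(v)\big|\le\eta .$$

Take $M=\lfloor\sqrt N\rfloor$ independent copies of $(\lambda f_1/M,\ f_2/M)$. Let $A$ have these $2M$ forms and the $s$ forms $\gamma(Pv)_i$, $i\in H$, as its rows. Then $Ah=0$, and $A$ has fewer rows than columns for large $N$.

On each $p$-dimensional coordinate subspace, choose an $\eta$-net of the unit sphere. In total these nets need at most $(s+N)^p(3/\eta)^p$ points. At each point, $\lambda|f_1(v)|+|f_2(v)|$ is sub-Gaussian with a parameter independent of $N$. Its empirical mean thus deviates from its expectation by more than $\eta$ with probability at most $2\exp(-c'M)$, where $c'>0$ is independent of $N$. By the union bound, for large $N$ some realization satisfies $|\|Av\|_1-\mathcal N(v)|\le2\eta$ on all the nets.

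On $p$-sparse unit vectors, $\mathcal N\le C_0:=\kappa\sqrt{ps_\alpha}$ by the triangle inequality. Approximation from the nets gives first $\|Av\|_1\le(C_0+2\eta)/(1-\eta)$, and then $|\|Av\|_1-\mathcal N(v)|=O(\eta)$, on all such vectors. By (23) and the hypotheses, $U/L\le\kappa+O(\eta)$.

Finally, multiply the columns indexed by $I$ by $1+\eta$. This increases $U/L$ by a factor of at most $1+\eta$. The new matrix annihilates $h'=(g,\frac{s_\alpha}{(1+\eta)N}\mathbf 1)$. Take the $s$-sparse vector $x=-(g+re_s,0)$, where $e_s$ is the last coordinate vector of $\mathbb R^s$. As $r\to\infty$,
$$F(x)=s-\alpha+r-\alpha\sqrt{s-1+(r+1-\alpha)^2}=(1-\alpha)r+s_\alpha-o(1),$$
whereas $F(x+h')\le(1-\alpha)r+s_\alpha/(1+\eta)$. So $x$ is not a minimizer of (1) for large $r$. Letting $\eta\to0$ proves the lemma. ∎

**Proof of (i).** Take
$$\lambda=\tfrac12,\qquad \gamma=0,\qquad \xi=\tfrac12\sqrt{\pi/2}\,G_0,\qquad \zeta_i=\sqrt{\pi s_\alpha/2}\,G_i .$$
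The expectation in $\mathcal N$ equals $\sqrt{\psi^2/4+y^2}$, which is $\frac12$-Lipschitz in $\psi$. By (23),
$$\mathcal N(v)\ge|\phi|/2+\sqrt{\phi^2/4+y^2}\ge\sqrt{\phi^2+y^2}.$$
For a $t$-sparse unit vector, (23) gives $\mathcal N(v)\le\sqrt t/2+\sqrt{t/4+s_\alpha}$. Lemma 5 gives the stated bound. It is less than $\sqrt{K+2}$ by strict concavity of the square root. ∎

**Proof of (ii).** Keep $\gamma=0$ and the same $\zeta_i$. Let $\xi$ be the constant
$$\beta=\sqrt{\frac{\pi\ln(1+K)}{2K}} .$$
Since $\ln(1+r)/r$ decreases and $2\pi\ln20<19$, we have $\beta\le1/2$.

The expectation in $\mathcal N$ is now
$$\Gamma(\psi,y)=\mathbb E\big|\beta\psi+\sqrt{\pi/2}\,yG\big| .$$
This function is even and convex in each variable, so it is nondecreasing in $|\psi|$ and in $y\ge0$. It is also $\beta$-Lipschitz in $\psi$. Define $\lambda$ by
$$\lambda\sqrt K+\Gamma(\sqrt K,1)=\sqrt{K+1}.$$

The function $f(y)=\lambda+\Gamma(1,y)-\sqrt{1+y^2}$ vanishes at $y=K^{-1/2}$. With $r=y^{-2}$, its derivative is
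$$f'(y)=\exp\Big(-\frac r2\cdot\frac{\ln(1+K)}K\Big)-\exp\Big(-\frac r2\cdot\frac{\ln(1+r)}r\Big).$$
This is negative for $y<K^{-1/2}$ and positive for $y>K^{-1/2}$. Hence $f\ge0$ on $[0,\infty)$. In particular, $f(0)\ge0$ gives $\lambda\ge1-\beta\ge\beta$.

By (23), homogeneity and $\Gamma(0,y)=y$,
$$\mathcal N(v)\ge\lambda|\phi|+\Gamma(\phi,y)\ge\sqrt{\phi^2+y^2}.$$
For a $t$-sparse unit vector,
$$\mathcal N(v)\le\lambda\sqrt t+\Gamma(\sqrt t,\sqrt{s_\alpha})=\sqrt{s_\alpha}\sqrt{K+1}.$$
Lemma 5 completes the proof. ∎

**Proof of (iii).** Take
$$\lambda=\tfrac34,\qquad\xi=\tfrac14,\qquad\gamma=\frac1{2\ln t},\qquad B=s_\alpha\ln t .$$
For large $t$, the hypothesis gives $B\le t/16$ and $\gamma\le1/2$.

Let $\zeta_i^0$ be independent symmetric variables whose moduli have the Fréchet law
$$\mathbb P(|\zeta_i^0|\le r)=\exp\big(-s_\alpha/(2r^2)\big).$$
Let $\zeta_i$ be $\zeta_i^0$ clipped to $[-B,B]$. From $\mathbb P(|\zeta_i^0|>r)\le s_\alpha/(2r^2)$ and $s_\alpha\le t$ we get, for large $t$,
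$$\mathbb E|\zeta_i^0-\zeta_i|\le\gamma,\qquad\mathbb E\zeta_i^2\le s_\alpha\big(1+\ln(\sqrt{s_\alpha}\ln t)\big)\le B. \tag{24}$$

*Lower bound.* Put $Q=\max_i|\zeta_i^0(Pv)_i|$. By the standard max-stability of the Fréchet law,
$$\mathbb P(Q\le r)=\exp\big(-y^2/(2r^2)\big)\le\frac r{\sqrt{r^2+y^2}} .$$
Condition on all the moduli and on the sign of the largest term. Jensen's inequality then gives, for real $r_0$,
$$\begin{aligned}\mathbb E|r_0+\langle\zeta^0,Pv\rangle|&\ge\mathbb E\max\{|r_0|,Q\}\\&\ge|r_0|+\int_{|r_0|}^\infty\Big(1-\frac r{\sqrt{r^2+y^2}}\Big)dr=\sqrt{r_0^2+y^2}.\end{aligned}$$

In the expectation in $\mathcal N$, replacing $\psi$ by $\phi$ costs at most $\|v_I\|_1/4$. Replacing $\zeta$ by $\zeta^0$ costs at most $\gamma\|v_I\|_1+\gamma\|(Pv)_H\|_1$, by (24). The other terms of $\mathcal N$ absorb both costs. Hence
$$\mathcal N(v)\ge\tfrac34|\phi|+\sqrt{\phi^2/16+y^2}\ge\sqrt{\phi^2+y^2}.$$

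*Upper bound.* Let $v$ be a $t$-sparse unit vector, and put $\Lambda=\|v\|_1$. A symmetric variable $S$ satisfies $\mathbb E|r+S|=\mathbb E\max\{|r|,|S|\}$. So (23) gives
$$\mathcal N(v)\le\Lambda+\mathbb E\big(|\langle\zeta,Pv\rangle|-\Lambda/4\big)_++\gamma\|(Pv)_H\|_1. \tag{25}$$
If $\Lambda\le\sqrt t/2$, this is at most $\sqrt t/2+\sqrt B+\gamma\sqrt s\le\sqrt t$.

Suppose that $\Lambda>\sqrt t/2$. Put $v'=\mathrm{sgn}(v)/\sqrt t$, $v''=v-v'$ and $\Delta=\|v''\|_2$. Using $\|v'\|_2\le1$ and $s\le2s_\alpha$, we have
$$\Lambda\le\sqrt t\,(1-\Delta^2/2),\qquad\|Pv'\|_2\le1,\qquad\|Pv'\|_\infty\le3/\sqrt t .$$
The middle term of (25) is at most $E'+E''$, where
$$E'=\mathbb E\big(|\langle\zeta,Pv'\rangle|-\sqrt t/16\big)_+$$
and $E''$ is defined in the same way with $v''$.

For $r\ge\sqrt t/16$, Bernstein's inequality and (24) give
$$\mathbb P\big(|\langle\zeta,Pv'\rangle|>r\big)\le2\exp\Big(-\frac{r^2}{2B+2Br/\sqrt t}\Big)\le2\exp\Big(-\frac{r\sqrt t}{34B}\Big).$$
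Integrating, and using $t/B\ge1100\ln\ln t$, we find
$$E'\le\frac{68B}{\sqrt t}\exp\Big(-\frac t{544B}\Big)\le\frac{68s_\alpha}{\sqrt t\,\ln t}.$$
The inequality $(r-r_0)_+\le r^2/(4r_0)$, valid for $r_0>0$, gives
$$E''\le4B\Delta^2/\sqrt t\le\sqrt t\,\Delta^2/4 .$$
For the last term of (25),
$$\gamma\|(Pv)_H\|_1\le\frac{3\gamma s}{\sqrt t}+\gamma\sqrt s\,\Delta\le\frac{4s_\alpha}{\sqrt t\,\ln t}+\frac{\sqrt t\,\Delta^2}4 .$$

When these bounds are inserted in (25), the terms in $\Delta^2$ cancel. Thus
$$\mathcal N(v)\le\sqrt t+\frac{72s_\alpha}{\sqrt t\,\ln t}.$$
Lemma 5 yields $a^*\le\sqrt K+72/(\sqrt K\ln t)$. For large $t$, this implies $(a^*)^2\le K+150/\ln t$. ∎
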